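\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}{Open Question}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{Nearly smallest explicit sets of questions\\ for Twenty Questions of any fixed arity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributional Twenty Questions game, Alice must find an element of $\{1,\dots,n\}$, drawn from a distribution that she knows, by asking questions with $d$ possible answers. A set of questions is optimal if for every distribution it supports a strategy as cheap as a Huffman code.

Dagan et al.\ (for $d=2$) and Filmus and Mehalel showed that the minimum size $q^{(d)}(n)$ of an optimal set is at most $C_d^{n+o(n)}$, where $C_d=1+(d-1)/d^{d/(d-1)}$. The latter authors also showed that for $d=2$ the true exponent oscillates with $n$. These upper bounds come from choosing questions at random.

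For every fixed $d$, we construct two optimal sets in which each question is computed from its index in deterministic polynomial time. The first has at most $C_d^n\cdot 2^{O(\log^4 n)}$ questions, which is within a \emph{quasi-polynomial} factor of the minimum for infinitely many $n$. Optimal strategies using it can be found in expected polynomial time. The second has at most $q^{(d)}(n)\cdot2^{o(n)}$ questions for \emph{every} $n$, and optimal strategies using it can be found in deterministic polynomial time.
\end{abstract}

\section{Introduction}

Bob draws an element of $[n]=\{1,\dots,n\}$ from a distribution $\pi$. Alice, who knows $\pi$, has to identify it by asking questions that have $d$ possible answers, and she wants to ask as few as possible on average. The best she can do is to follow a $d$-ary Huffman code~\cite{Huffman}. A set of questions is \emph{optimal} if for every $\pi$ she can attain the Huffman cost with questions from the set. Let $q^{(d)}(n)$ be the minimum size of an optimal set, and let
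\[
 C_d=1+\frac{d-1}{d^{d/(d-1)}},\qquad\text{so that } C_2=1.25 .
\]

Dagan, Filmus, Gabizon and Moran~\cite{DFGM} proved that $q^{(2)}(n)\le1.25^{n+o(n)}$, with a matching lower bound for infinitely many $n$. Filmus and Mehalel~\cite{FM} extended both bounds to every fixed $d$, with $C_d$ in place of $1.25$. They also proved that $q^{(2)}(n)=2^{-G(\beta)n\pm o(n)}$ along $n=\beta2^k$, for a function $G$ on $[1,2)$ that satisfies $2^{-G(\beta)}<1.25$ whenever $\beta\ne1.25$.

The sets behind these bounds are random. To use one, the players have to share an exponentially long table, and Alice has to search it. This leads to the following problem, raised in~\cite{DFGM} for the bound $1.25^{n+o(n)}$.

\begin{mdframed}
How close to the minimum size can an optimal set be, if its questions must be named, evaluated and found in polynomial time?
\end{mdframed}

We say that a set of questions, given for each $n$, is \emph{explicit with index length $\ell(n)$} if it has the form $\{Q_s:s\in\{0,1\}^{\ell(n)}\}$, where both $\ell(n)$ and the map $(n,s)\mapsto Q_s$ are computable deterministically in time polynomial in $n$. Such a set has at most $2^{\ell(n)}$ members. Our first result is that the exponent $\log C_d$ can be attained with only polylogarithmically many extra bits.

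\begin{theorem}\label{thm:A}
For every fixed $d\ge2$ there is an explicit optimal set of $d$-ary questions with index length
\[
 n\log C_d+O(\log^4n).
\]
Given $\pi$, a zero-error randomized algorithm finds an optimal decision tree, together with indices of its questions, in expected polynomial time. For infinitely many $n$ the set has at most $q^{(d)}(n)\cdot2^{O(\log^4n)}$ members.
\end{theorem}

The set itself involves no random choices. Randomness is used only to search it quickly. Our second result covers the values of $n$ for which $C_d^n$ is exponentially too large, at the price of a larger error term.

\begin{theorem}\label{thm:B}
For every fixed $d\ge2$ there is an explicit optimal set of $d$-ary questions whose index length is at most
\[
 \log q^{(d)}(n)+o(n)\qquad\text{for all } n .
\]
Given $\pi$, a deterministic algorithm finds an optimal decision tree, together with indices of its questions, in polynomial time.
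\end{theorem}

In particular, the bound $2^{-G(\beta)n+o(n)}$ of~\cite{FM} is attained by an explicit set.

\paragraph{Earlier constructions}
The explicit optimal set in~\cite{DFGM} has $\Theta(2^{n/2})$ binary questions, and it is still the best one reported in~\cite{FM}. It is a \emph{fiber} in the sense of Lonc and Rival~\cite{LR}, that is, it meets every maximal antichain of subsets of $[n]$. No fiber can attain our bounds, because \L{}uczak showed that fibers have size $\Omega(2^{n/3})$; see~\cite{DS}, and~\cite{ADKY} for recent work on fibers.

The usual way to derandomize a covering argument is to cut the ground set into short blocks and to treat each block by exhaustive search. Examples are the splitters of Naor, Schulman and Srinivasan~\cite{NSS} and the set-inclusion families of Fomin, Gaspers, Lokshtanov and Saurabh~\cite{FGLS}. We use this method for Theorem~\ref{thm:B}, together with a finite version of the game between Asker and Builder that defines $G$ in~\cite{FM}. In polynomial time the blocks can only have logarithmic length, and the method loses some bits on each of them. Theorem~\ref{thm:A} therefore needs a different idea.

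\paragraph{Questions that store messages}
Take $d=2$. In the basic hard case Alice has a set $F$ of $2w$ elements, unknown to Bob, and must name some $w$-subset $A$ of $F$. Naming a prescribed $A$ takes $\log\binom nw$ bits. However, Alice has about $2w$ bits of freedom in choosing $A$. By solving a linear system, she can make a public linear hash of the vector $1_A$ equal to any message of nearly $2w$ bits. Once Bob knows $A$, he can read the message without knowing $F$.

Alice chooses $A$ one interval at a time, and lets each piece store part of the description of the earlier pieces. The net length should then be about $\log(\binom nw4^{-w})$, and
\[
 \sum_w\binom nw4^{-w}=1.25^n .
\]
With linear equations over an alphabet of size $d$, the corresponding sum is $C_d^n$.

The difficulty is that a question must divide the distribution exactly. The weight of a solution typically misses its target by about $\sqrt n$, and there are logarithmically many targets, one for each relevant probability. Repairing these errors afterwards would exceed our budget. Instead, we choose both the intervals and the solutions so that later errors cancel earlier ones. A potential function shows that $O(\log^2n)$ intervals suffice.

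Several ingredients are known. Writing a message on positions unknown to the reader is the defective memory problem of Kuznetsov and Tsybakov~\cite{KT}. Shpilka~\cite{Shpilka} and Gabizon and Shaltiel~\cite{GS} attacked it with extractors, and Con, Gabrys and Yaakobi~\cite{CGY} let each block store the parameters of the next. Our linear maps are the extractors of Trevisan~\cite{Trevisan} and Raz, Reingold and Vadhan~\cite{RRV}, for which we include a short analysis. Recovering the cost of a free choice is known as bits-back coding~\cite{HvC}, and we chain it with a stack as in~\cite{TBB}. Our contribution is to make this scheme exact, in the worst case, with polylogarithmic loss.

\paragraph{$d$-ary questions}
Both constructions use questions of a simple form. Apart from a few listed elements, a question is given by a set $A$ and $d-1$ intervals. The answer is $0$ outside $A$, and inside $A$ it is the number of the interval containing the element. Thus for every $d$ the task reduces to describing one set.

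\paragraph{Paper organization}
Section~\ref{sec:prelim} contains preliminaries, and Section~\ref{sec:reduce} the reduction to one set. We prove Theorem~\ref{thm:A} in Section~\ref{sec:A} and Theorem~\ref{thm:B} in Section~\ref{sec:B}. Section~\ref{sec:open} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$ is fixed and $\theta=1-1/d$, so that $C_d=1+(d-1)d^{-1/\theta}$. Implicit constants and the exponents of running times may depend on $d$. Logarithms are binary unless marked otherwise. We assume that $n$ is large, since for bounded $n$ we can allow all questions. Input distributions have rational entries.

An index consists of several fields, followed by padding. A field whose length is not determined by the earlier fields is preceded by its length. Malformed indices name the constant question. We use the fact that the vectors over a fixed alphabet with a given number of nonzero coordinates can be ranked and unranked in polynomial time~\cite{Cover}.

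\subsection{Decision trees}

A \emph{question} is a map $Q\colon[n]\to\{0,\dots,d-1\}$. A \emph{decision tree} for $\pi$ is a $d$-ary tree with questions at its internal nodes, in which different elements of the support of $\pi$ reach different leaves. Its cost is the expected depth of the leaf reached, and it is \emph{optimal} if its cost is minimum.

\subsection{$d$-adic distributions}

A distribution $\mu$ is \emph{$d$-adic} if each of its nonzero probabilities is a power of $1/d$. It is \emph{non-constant} if all its probabilities are at most $1/d$. A question \emph{divides} $\mu$ if each answer has probability exactly $1/d$. The next two lemmas are essentially from~\cite{DFGM,FM}.

\begin{lemma}\label{lem:prefix}
Let $p_1\ge\dots\ge p_k$ be powers of $1/d$, and let $N$ be a multiple of $p_1$ with $0\le N\le\sum_ip_i$. Then some prefix of the list, possibly empty, has sum $N$.
\end{lemma}
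\begin{proof}
The number $N-(p_1+\dots+p_j)$ is a multiple of $p_{j+1}$. So it cannot pass from positive to negative when $j$ increases by one.
\end{proof}

\begin{lemma}\label{lem:hitter}
\begin{enumerate}[(i)]
\item Every non-constant $d$-adic distribution is divided by some question in any optimal set.
\item Suppose that an explicit set with index length $\ell(n)$ contains a dividing question for every non-constant $d$-adic distribution. Then there is an explicit optimal set with index length $\ell(n)+O(\log n)$. An optimal tree and its indices can be computed in polynomial time, using at most $n$ calls to a procedure that finds the index of a dividing question.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By the equality case of the entropy bound, an optimal tree for a $d$-adic $\mu$ places each $i$ in the support at depth $\log_d(1/\mu(i))$. Kraft's inequality in the subtrees of the root shows that each answer to the first question has probability at most $1/d$, and hence exactly $1/d$.

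(ii) Extend each index by a list of at most $d$ elements whose answers are overridden. Let $\pi$ have at least two elements in its support. Huffman's algorithm first merges a set $S$ of between $2$ and $d$ leaves, and from then on merges $d$ nodes at a time. Fix $i^*\in S$, delete the leaves in $S$, and label their parent by $i^*$. Giving each leaf the probability $d^{-\text{depth}}$ defines a $d$-adic distribution $\mu$ on $[n]$.

Conditioning on the answer to a dividing question multiplies the surviving probabilities by $d$. So repeated division isolates each $i$ in the support of $\mu$ after exactly $\log_d(1/\mu(i))$ questions. Override every question in this tree so that all elements of $S$ answer like $i^*$. At the leaf $i^*$, ask any question, overridden so as to separate $S$. Each element now lies at its Huffman depth.
\end{proof}

\subsection{Tails}

Start with one element of probability $p$, where $p\le1/d$ is a power of $1/d$, and repeatedly split an element into $d$ equally likely ones. We call the result a \emph{tail of mass $p$}. It can have any size congruent to $1$ modulo $d-1$.

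If all probabilities outside the tail are multiples of $p$, then every dividing question is constant on the tail. Indeed, the part of the tail that gives any one answer has mass a multiple of $p$.

\subsection{Entropy}

Let $h$ be the binary entropy function. We use its concavity and the standard bounds
\begin{equation}\label{eq:ent}
 \frac{2^{mh(k/m)}}{m+1}\le\binom mk\le2^{mh(k/m)},\qquad
 |h(x)-h(x')|\le\delta\log\frac e\delta\quad\text{if }|x-x'|\le\delta\le1 .
\end{equation}

\section{Reduction to choosing one set}\label{sec:reduce}

Let $\mu$ be a non-constant $d$-adic distribution, and let $K\ge1$. Let $H$ consist of the $K$ most probable elements of its support, or of the whole support if it has at most $K$ elements. Let $p$ be the smallest probability in $H$.

\begin{lemma}\label{lem:shape}
Let $M$ be a subset of the support of $\mu$ that is disjoint from $H$, and let $\alpha\in\{\theta,1\}$. Suppose that
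\[
 \mu(H)\ge\theta\qquad\text{or}\qquad\mu(H)+\alpha\mu(M)\ge\theta+3dp .
\]
Then we can compute in polynomial time a map $\varphi\colon H\to\{0,\dots,d-1\}$, disjoint intervals $J_1,\dots,J_{d-1}\subseteq[n]$, and an integer $0\le k_F\le\alpha|F|$ for each class $F$. Here a \emph{class} is a nonempty set consisting of all elements of one set $M\cap J_a$ that have one given probability. These data have the following property. If $A$ consists of exactly $k_F$ elements of each class $F$, then
\[
 Q(i)=\begin{cases}\varphi(i)&i\in H,\\ a&i\in A\cap J_a,\\0&\text{otherwise}\end{cases}
\]
divides $\mu$, and $\alpha\mu\bigl(M\cap\bigcup_aJ_a\bigr)-\mu(A)\le3dp$.
\end{lemma}
\begin{proof}
Go through $H$ in order of non-increasing probability. Give its elements the answer $1$ until this answer has mass $1/d$, then the answer $2$, and so on up to $d-1$. By Lemma~\ref{lem:prefix}, no answer overshoots $1/d$. If $\mu(H)\ge\theta$, then all nonzero answers are filled. In this case we give the rest of $H$ the answer $0$ and take empty intervals.

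Otherwise all of $H$ is used. The deficits $N_a=1/d-\mu(\varphi^{-1}(a))$, for $1\le a<d$, are nonnegative multiples of $p$ with sum $\theta-\mu(H)$. Hence $\alpha\mu(M)\ge\sum_a(N_a+3p)$. Choose $J_1,\dots,J_{d-1}$ consecutively from the left, each as short as possible subject to $\alpha\mu(M\cap J_a)\ge N_a+2p$. Elements of $M$ have probability at most $p$, so
\[
 N_a+2p\le\alpha\mu(M\cap J_a)\le N_a+3p ,
\]
and in particular all $d-1$ intervals exist.

Take $\lfloor\alpha|F|\rfloor$ elements from each class $F\subseteq J_a$. The rounding loses mass at most $p(1+1/d+1/d^2+\cdots)\le2p$, so these elements have mass at least $N_a$. By Lemma~\ref{lem:prefix}, a subcollection has mass exactly $N_a$. Let $k_F$ be the number of its elements in $F$. Then $\mu(A\cap J_a)=N_a$ for all $a$, which gives both conclusions.
\end{proof}

\section{Quasi-polynomial overhead}\label{sec:A}

The main work in this section is the following statement about sets.

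\begin{theorem}\label{thm:select}
There is a deterministic polynomial-time map from binary strings of length $n\log C_d+O(\log^4n)$ to subsets of $[n]$ with the following property. Let $F_1,\dots,F_L\subseteq[n]$ be disjoint, where $L\le2d\log n$, and let $0\le k_t\le\theta|F_t|$ be integers. Then some string is mapped to a subset of $\bigcup_tF_t$ that has exactly $k_t$ elements in each $F_t$. A zero-error randomized algorithm finds such a string in expected polynomial time.
\end{theorem}

We also need the lower bound of~\cite{DFGM,FM}, with its error term made explicit.

\begin{lemma}\label{lem:tight}
For infinitely many $n$ we have $q^{(d)}(n)=\Omega(C_d^n/\sqrt n)$.
\end{lemma}

These two statements give our first result.

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Let $\mu$ be non-constant and $d$-adic. Define $H$ and $p$ as in Section~\ref{sec:reduce} with $K=4d^2$, and let $M$ consist of the elements outside $H$ of probability at least $p/n$. The elements outside $H\cup M$ have total mass at most $p$. Either $\mu(H)=1$, or $|H|=K$ and
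\[
 \mu(H)+\theta\mu(M)\ge\mu(H)+\theta(1-\mu(H)-p)\ge\theta+Kp/d-p\ge\theta+3dp .
\]
So Lemma~\ref{lem:shape} applies with $\alpha=\theta$. It produces at most $(d-1)(1+\log_dn)\le2d\log n$ classes, and Theorem~\ref{thm:select} describes a suitable set $A$. Another $O(\log n)$ bits describe $H$, $\varphi$ and the intervals, and thus a question dividing $\mu$. Now apply Lemma~\ref{lem:hitter}(ii). The last assertion follows from Lemma~\ref{lem:tight}.
\end{proof}

\subsection{Two lemmas}\label{sec:two}

Write $d$ as a product of primes, with repetitions, and let $\Gamma$ be the product of the additive groups of the corresponding prime fields. Thus $|\Gamma|=d$. For $U\subseteq[n]$, let $\Gamma^U$ be the group of vectors in $\Gamma^n$ that vanish outside $U$. Put $\Delta=\lceil10\log n\rceil$.

\begin{lemma}\label{lem:rank}
There are homomorphisms $\Lambda_{y,m}\colon\Gamma^n\to\Gamma^m$, for $0\le m\le n$, indexed by a seed $y$ that takes $O(\log^3n)$ bits to write, such that
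\[
 \Pr_y\bigl[\Lambda_{y,m}(\Gamma^U)\ne\Gamma^m\bigr]=O(n^{-9})\qquad\text{whenever }|U|\ge m+\Delta .
\]
Each is given by one matrix for each factor of $\Gamma$, computable from $n,m,y$ in polynomial time.
\end{lemma}

Fix an input to Theorem~\ref{thm:select}. Discard elements from each $F_t$ until $|F_t|=\lceil k_t/\theta\rceil$, so that
\begin{equation}\label{eq:shrink}
 0\le\theta|F_t|-k_t<1 ,
\end{equation}
and let $F=\bigcup_tF_t$. For an interval $I$ put $m(I)=\max(0,|F\cap I|-\Delta-4)$.

Call $y$ \emph{good} if $\Lambda_{y,m(I)}$ maps $\Gamma^{(F\cap I)\setminus E}$ onto $\Gamma^{m(I)}$ for every interval $I$ and every set $E$ of at most four elements. There are $O(n^6)$ conditions, each of which can be tested by Gaussian elimination. By Lemma~\ref{lem:rank}, a random seed is good with probability $1-O(n^{-3})$. We sample seeds until we find a good one. This is the only use of randomness.

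Fix a good $y$. For $s\in\Gamma^{m(I)}$ let
\[
 \Sol(I,s)=\{x\in\Gamma^{F\cap I}:\Lambda_{y,m(I)}x=s\}.
\]
This set has $d^{|F\cap I|-m(I)}\le d^{\Delta+4}$ elements, so it can be listed in polynomial time. Since $y$ is good, all assignments to a given set of at most four coordinates in $F\cap I$ extend to equally many solutions. Hence \emph{the coordinates in $F\cap I$ of a uniformly random solution are uniform and $4$-wise independent}.

We will build a vector $x\in\Gamma^F$ from left to right, and its support will be nearly the desired set. For $i\in F$ let $\xi_i=\mathbf 1[x_i\ne0]-\theta$. When the first $P$ coordinates have been chosen, define
\[
 z_t=\sum_{i\in F_t\cap[P]}\xi_i,\qquad R_t=R+|F_t\setminus[P]|,\qquad\Phi=\sum_t\frac{z_t^2}{R_t},
\]
where
\[
 \kappa=(12d)^{-2},\qquad\lambda=L\lceil\log(n+1)\rceil,\qquad R=4+200d\lambda/\kappa=O(\log^2n).
\]
The potential $\Phi$ compares the error in each class with the number of elements still available to correct it. For an interval $I$ starting at $P+1$, define
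\[
 r_t=|F_t\cap I|,\qquad v(I)=\sum_t\frac{z_t^2r_t}{R_t^2},\qquad\tau(I)=\sum_t\frac{r_t}{R_t}.
\]
The second lemma says that the potential can be controlled whatever message is stored in $I$.

\begin{lemma}\label{lem:step}
Suppose that $r_t\le R_t/2$ for all $t$ and that $v(I)\le\kappa$. For every $s\in\Gamma^{m(I)}$, the coordinates in $I$ can be set according to a member of $\Sol(I,s)$ so that the new potential $\Phi'$ and the new coordinates satisfy
\[
 \Phi'\le\Phi-v(I)+100d\,\tau(I),\qquad\Bigl(\sum_{i\in F\cap I}\xi_i\Bigr)^2\le100d\,|I| .
\]
\end{lemma}

We first deduce Theorem~\ref{thm:select}, and then prove the lemmas.

\subsection{Proof of Theorem~\ref{thm:select}}

\paragraph{Encoding.}
Fix a rational $c>0$ with $d^{2c}\le C_d$. We maintain a nonnegative integer, initially $N_0=0$. At step $j$, let $P_j$ be the number of coordinates chosen so far. Let $I_j\subseteq[n]$ be the longest interval starting at $P_j+1$ such that
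\[
 \text{(a) }\ |I_j|\le1+cP_j,\qquad\text{(b) }\ r_t\le R_t/2\text{ for all }t,\qquad\text{(c) }\ v(I_j)\le\kappa .
\]
Put $m_j=m(I_j)$ and divide with remainder:
\[
 N_{j-1}=N_j'\,d^{m_j}+s_j,\qquad0\le s_j<d^{m_j}.
\]
Read the base-$d$ digits of $s_j$ as an element of $\Gamma^{m_j}$. By trying all solutions, find $x^j\in\Sol(I_j,s_j)$ as in Lemma~\ref{lem:step}. Let $w_j$ be its number of nonzero coordinates. There are
\[
 D_j=\binom{|I_j|}{w_j}(d-1)^{w_j}
\]
vectors in $\Gamma^{I_j}$ with $w_j$ nonzero coordinates. Let $\rho_j\in\{0,\dots,D_j-1\}$ be the rank of $x^j$ among them, and set
\[
 N_j=N_j'D_j+\rho_j .
\]
We stop when the intervals $I_1,\dots,I_B$ cover $[n]$, and put $x=x^1+\dots+x^B$.

\paragraph{Decoding.}
The vector $x$ can be computed in polynomial time from $y$, the triples $(I_j,m_j,w_j)$ and the integer $N_B$, with no knowledge of the sets $F_t$. For $j=B,\dots,1$, divide $N_j$ by $D_j$ to obtain $N_j'$ and $\rho_j$. Unrank $\rho_j$ to obtain $x^j$, compute $s_j=\Lambda_{y,m_j}x^j$, and recover $N_{j-1}$.

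\paragraph{The number of intervals.}
Since $r_t/R_t\le\ln(R_t/(R_t-r_t))$, the values $\tau(I_j)$ over the steps performed so far sum to at most $L\ln(n+1)\le\lambda$. The potential starts at $0$, so Lemma~\ref{lem:step} gives, after any number of steps,
\begin{equation}\label{eq:pot}
 \Phi+\sum_jv(I_j)\le100d\lambda .
\end{equation}
Consequently, adding one element of $F_t$ to an interval increases $v$ by $z_t^2/R_t^2\le\Phi/R\le\kappa/2$. An interval of length one therefore satisfies (a)--(c), and the procedure always advances.

For $j<B$, extending $I_j$ by one element violates one of the three conditions.
\begin{itemize}
\item If it violates (a), then $P_{j+1}>(1+c)P_j$. This happens $O(\log n)$ times.
\item If it violates (b), then $r_t>R_t/2-1\ge R_t/4$ for some $t$, so $\tau(I_j)\ge1/4$. This happens at most $4\lambda$ times.
\item If it violates (c), then $v(I_j)>\kappa/2$. By~\eqref{eq:pot}, this happens $O(\lambda)$ times.
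\end{itemize}
Thus $B=O(\log^2n)$. At the end $R_t=R$ for all $t$. By Cauchy--Schwarz and~\eqref{eq:pot}, the final errors satisfy
\begin{equation}\label{eq:final}
 \sum_t|z_t|\le\sqrt{LR\Phi}=O(\log^3n).
\end{equation}

\paragraph{The size of $N_B$.}
Let
\[
 e_j=\frac{w_j}\theta-|F\cap I_j|=\frac1\theta\sum_{i\in F\cap I_j}\xi_i .
\]
The number $D_jd^{-w_j/\theta}$ is one term of the binomial expansion of $C_d^{|I_j|}$. Also $m_j\ge|F\cap I_j|-\Delta-4$. Hence
\[
 \frac{D_j}{d^{m_j}}\le C_d^{|I_j|}\,d^{\,e_j+\Delta+4}.
\]
We have $N_j\le(N_j'+1)D_j\le(N_{j-1}+d^{m_j})D_j/d^{m_j}$. Unrolling this recurrence gives
\begin{equation}\label{eq:unroll}
 N_B\le\sum_{j=1}^Bd^{m_j}\prod_{k=j}^B\frac{D_k}{d^{m_k}}
 \le d^{B(\Delta+4)}\sum_{j=1}^BC_d^{\,n-P_j}\,d^{\,m_j+e_j+\dots+e_B}.
\end{equation}
By~\eqref{eq:final}, $|e_1+\dots+e_B|=O(\log^3n)$. Lemma~\ref{lem:step} and $\theta\ge1/2$ give $|e_k|\le20\sqrt{d|I_k|}$, so
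\[
 |e_1+\dots+e_{j-1}|\le20\sqrt{dBP_j}\le cP_j+100dB/c .
\]
Condition (a) gives $m_j\le1+cP_j$. Together,
\[
 m_j+e_j+\dots+e_B\le2cP_j+O(\log^3n).
\]
Since $d^{2c}\le C_d$ and $B\Delta=O(\log^3n)$, inequality~\eqref{eq:unroll} yields $N_B\le C_d^n\,2^{O(\log^3n)}$. All intermediate integers are smaller than $D_1\cdots D_B\le d^n$, so the arithmetic takes polynomial time.

\paragraph{The index.}
The support of $x$ lies in $F$ and has $\theta|F_t|+z_t$ elements in $F_t$. By~\eqref{eq:shrink} and~\eqref{eq:final}, adding or removing $O(\log^3n)$ elements makes these counts exactly $k_t$. The index consists of $y$, the $B$ triples, the integer $N_B$, and the list of these corrections. Its length is at most $n\log C_d+O(\log^4n)$. \qed

\subsection{Proofs of the lemmas}

The proof of Lemma~\ref{lem:step} uses the fourth moment method~\cite{Berger}.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
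Write $v=v(I)$ and $\tau=\tau(I)$, and choose a uniformly random solution. The variables $\xi_i$, for $i\in F\cap I$, are $4$-wise independent. They have mean $0$ and variance $\theta/d\le1/4$, and
\[
 \E\xi_i^4\le\E\xi_i^2\le2d\,(\E\xi_i^2)^2 .
\]
Put $u_t=\sum_{i\in F_t\cap I}\xi_i$ and $R_t'=R_t-r_t\in[R_t/2,R_t]$. Expanding $\Phi'=\sum_t(z_t+u_t)^2/R_t'$ gives
\[
 \Phi'-\Phi=\sum_t\frac{z_t^2r_t}{R_tR_t'}+Y+Z\le2v+Y+Z,\qquad
 Y=2\sum_t\frac{z_tu_t}{R_t'},\quad Z=\sum_t\frac{u_t^2}{R_t'} .
\]
The variable $Y$ is a linear combination of the $\xi_i$. By $4$-wise independence,
\[
 \E Y=0,\qquad\sigma^2:=\E Y^2=\frac{4\theta}d\sum_t\frac{z_t^2r_t}{(R_t')^2}\ge\frac{2v}d,\qquad\E Y^4\le\max(2d,3)\,\sigma^4=2d\sigma^4 .
\]

Suppose that $\sigma>0$. H\"older's inequality gives $\E|Y|\ge\sigma^3/\sqrt{\E Y^4}\ge\sigma/\sqrt{2d}$. So $Y^-=\max(-Y,0)$ has mean at least $\sigma/\sqrt{8d}$ and second moment at most $\sigma^2$. By the Paley--Zygmund inequality, $Y^-\ge\frac12\E Y^-$ with probability at least $1/(32d)$. On this event
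\[
 Y\le-\frac\sigma{\sqrt{32d}}\le-\frac{\sqrt v}{4d}\le-3v ,
\]
where the last step uses $v\le\kappa$. If $\sigma=0$, then $Y=v=0$, and $Y\le-3v$ always holds.

Finally, $\E Z\le\tau$ and $\E(\sum_tu_t)^2\le|I|$. By Markov's inequality, each of the bounds $Z\le100d\tau$ and $(\sum_tu_t)^2\le100d|I|$ fails with probability at most $1/(100d)$. As $2/100<1/32$, some solution satisfies both of them as well as $Y\le-3v$.
\end{proof}

The next proof combines the small-bias generator of~\cite{AGHP} with the weak designs of~\cite{RRV}.

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
We use a separate seed for each factor of $\Gamma$, so it suffices to treat one prime field $\mathbb F_p$.

\emph{One row.} Let $\mathbb K$ be the field with $p^{3\Delta}$ elements. It has polynomial size and can be constructed by exhaustive search. Identify it with $\mathbb F_p^{3\Delta}$, with the standard dot product. Put $w=6\Delta$. For $(a,b)\in\mathbb K^2=\mathbb F_p^w$, define $g(a,b)\in\mathbb F_p^n$ by $g(a,b)_i=\langle a^{i-1},b\rangle$. We claim that every subspace $W\subseteq\mathbb F_p^n$ of dimension at least $\Delta$ satisfies
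\begin{equation}\label{eq:row}
 \Pr_{a,b}[g(a,b)\perp W]\le2p^{-\Delta}.
\end{equation}
We may assume that $\dim W=\Delta$. For $f\in W$ write $f(a)=\sum_if_ia^{i-1}$, so that $\langle g(a,b),f\rangle=\langle f(a),b\rangle$. The probability that $a$ is a root of some nonzero $f\in W$ is at most $np^\Delta/p^{3\Delta}\le p^{-\Delta}$. For any other $a$, the values $f(a)$ form a subspace of dimension $\Delta$, and $b$ is orthogonal to it with probability $p^{-\Delta}$. This proves~\eqref{eq:row}.

\emph{The design.} We choose subsets $S_1,\dots,S_n$ of the grid $[w]\times[pw]$, each containing one cell for each value of the first coordinate, such that
\[
 \sum_{j<i}p^{|S_i\cap S_j|}\le3(i-1).
\]
For a uniformly random $S_i$, each summand has expectation $(1+\frac{p-1}{pw})^w<3$. So the method of conditional expectations finds $S_i$, one cell at a time, in polynomial time.

\emph{The matrix.} The seed consists of $O(\log n)$ independent uniform fillings $y^1,y^2,\dots$ of the grid by elements of $\mathbb F_p$. It takes $O(\log^3n)$ bits. We produce the $m$ rows in stages. If $r>0$ rows are missing at the start of stage $k$, then we add the rows $g(y^k|_{S_i})$ for $i=1,\dots,\lceil r/3\rceil$. This ends after $O(\log n)$ stages.

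Consider row $i$ of stage $k$. Fix the whole seed except for $y^k|_{S_i}$. As this last part varies, row $j<i$ of the same stage takes at most $p^{|S_i\cap S_j|}$ values. So all rows preceding the current one lie in a fixed set of at most $(m-r)+3(i-1)\le m$ vectors. Let $W$ be the space of vectors supported on $U$ and orthogonal to this set. Then $\dim W\ge|U|-m\ge\Delta$.

By~\eqref{eq:row}, the current row is orthogonal to $W$ with probability at most $2p^{-\Delta}$. If it is not orthogonal to $W$, then its restriction to $U$ is outside the span of the restrictions of the preceding rows. By a union bound, the columns in $U$ have rank $m$ except with probability $2np^{-\Delta}\le2n^{-9}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
Let $m$ be a large power of $d$, let $w=\theta m$, and let $\gamma=C_d-1<1$. Choose $n\equiv1\pmod{d-1}$ with $n=w(1+\gamma)/\gamma+O(1)$. Then $n>m$. Given a set $U$ of $m-1$ elements, give each of them probability $1/m$, and make the other elements a tail of mass $1/m$. A dividing question is constant on the tail, and the elements with other answers form a $w$-subset of $U$.

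Each question supplies at most $d$ such $w$-sets. Each $w$-set lies in a fraction $\binom{m-1}w/\binom nw$ of the sets $U$. Also $\binom mw(d-1)^w\le d^m$, that is, $\binom mw\le\gamma^{-w}$. By Lemma~\ref{lem:hitter}(i),
\[
 d\,q^{(d)}(n)\ge\binom nw\gamma^w=C_d^n\cdot\Pr\Bigl[\mathrm{Bin}\Bigl(n,\frac\gamma{1+\gamma}\Bigr)=w\Bigr].
\]
This probability is $\Omega(1/\sqrt n)$, since $w$ is within $O(1)$ of the mean.
\end{proof}

\section{The right exponent for every $n$}\label{sec:B}

We define a number $V(n)$ that can be computed efficiently, and compare both $q^{(d)}(n)$ and our index length with it. Put
\[
 \epsilon=1/\lceil\log n\rceil,\qquad K=\lceil\epsilon n\rceil,\qquad g=\lceil\epsilon^3n\rceil,\qquad\eta=\frac{(\log\log n)^3}{\log n}.
\]
Let $p_1>\dots>p_L$ be the powers of $1/d$ in $[\epsilon/n,1/K]$. In this section $L=\Theta(\log\log n)$.

A \emph{profile} is a vector $\mathbf n=(n_1,\dots,n_L)$ of nonnegative multiples of $g$ with $\sum_tn_t\le n-K$ and $\sum_tn_tp_t<1$. For $\boldsymbol\alpha\in[0,1]^L$ let
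\[
 \cost(\mathbf n,\boldsymbol\alpha)=n\,h\Bigl(\frac1n\sum_t\alpha_tn_t\Bigr)-\sum_tn_th(\alpha_t),\qquad
 \loss(\mathbf n,\boldsymbol\alpha)=\sum_t(1-\alpha_t)n_tp_t .
\]
Up to sign and scale, the cost is the payoff in the game of~\cite{FM}. Call $\boldsymbol\alpha$ \emph{admissible} for $\mathbf n$ if its entries are multiples of $\epsilon$ and $\loss(\mathbf n,\boldsymbol\alpha)\le1/d-3\epsilon$. The all-ones vector is always admissible. Define
\[
 V(n)=\max_{\mathbf n}\ \min_{\boldsymbol\alpha\text{ admissible}}\cost(\mathbf n,\boldsymbol\alpha).
\]
Only $\epsilon^{-O(L)}=n^{o(1)}$ pairs $(\mathbf n,\boldsymbol\alpha)$ occur here, so $V(n)$ can be computed to within $1$ in polynomial time.

\begin{lemma}\label{lem:low}
We have $\log q^{(d)}(n)\ge V(n)-O(\eta n)$.
\end{lemma}

\begin{lemma}\label{lem:up}
There is an explicit set with index length $V(n)+O(\eta n)$ that contains a dividing question for every non-constant $d$-adic distribution. An index of such a question can be found in deterministic polynomial time.
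\end{lemma}

Since $\eta=o(1)$, these lemmas and Lemma~\ref{lem:hitter}(ii) imply Theorem~\ref{thm:B}.

\subsection{Lower bounding $q^{(d)}(n)$}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
Fix a profile $\mathbf n$. We build a non-constant $d$-adic distribution $\nu$. Take disjoint sets $F_t$ of $n_t$ elements of probability $p_t$. The number $1-\sum_tn_tp_t-p_L$ is a multiple of $p_L$ in $[0,1)$. Using its base-$d$ expansion, place this mass on $O(\log n)$ further elements, each of probability at least $p_L$. There is room for them because $\sum_tn_t\le n-K$. Make all but at most $d-2$ of the remaining elements a tail $T$ of mass $p_L$, and give the others probability $0$. The set $E$ of elements outside $T\cup\bigcup_tF_t$ has size $O(\log n)$.

Take an optimal set of size $q^{(d)}(n)$. Let $\mathcal A$ consist of the sets $\{i:Q(i)\ne a\}$, over all its questions $Q$ and all answers $a$. For every permutation $\sigma$ of $[n]$, one of the questions divides $\nu\circ\sigma$, and it is constant on the tail. So for some $A\in\mathcal A$, the set $\sigma(A)$ avoids $T$ and its complement has $\nu$-mass $1/d$. Writing $k_t=|\sigma(A)\cap F_t|=\alpha_tn_t$, with $\alpha_t=0$ if $n_t=0$, we get $\loss(\mathbf n,\boldsymbol\alpha)\le1/d$.

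Now fix $A$ and $k_1,\dots,k_L$, put $k=\sum_tk_t$, and let $\sigma$ be uniformly random. Consider the event that $\sigma(A)$ avoids $T$ and has $k_t$ elements in each $F_t$. It is possible only if $k\le|A|\le k+|E|$. By~\eqref{eq:ent}, its probability is then at most
\[
 \frac{2^{|E|}\prod_t\binom{n_t}{k_t}}{\binom n{|A|}}\le\frac{(2n)^{|E|}\prod_t\binom{n_t}{k_t}}{\binom nk}\le2^{-\cost(\mathbf n,\boldsymbol\alpha)+O(\log^2n)} .
\]
There are at most $d\,q^{(d)}(n)$ choices of $A$ and $(n+1)^L$ choices of the $k_t$. The events with loss at most $1/d$ cover all permutations. Hence some $\boldsymbol\alpha$ satisfies
\[
 \loss(\mathbf n,\boldsymbol\alpha)\le1/d,\qquad\cost(\mathbf n,\boldsymbol\alpha)\le\log q^{(d)}(n)+O(\log^2n).
\]

Replace each $\alpha_t$ by $\alpha_t+3d\epsilon(1-\alpha_t)$, rounded up to a multiple of $\epsilon$. The loss becomes at most $(1-3d\epsilon)/d$, so the new vector is admissible. Each entry has moved by $O(\epsilon)$. By~\eqref{eq:ent}, the cost has changed by $O(n\epsilon\log(1/\epsilon))=O(\eta n)$. All these bounds are uniform in $\mathbf n$.
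\end{proof}

\subsection{Upper bounding the index length}

\begin{proof}[Proof of Lemma~\ref{lem:up}]
Let $\mu$ be non-constant and $d$-adic, and define $H$ and $p$ as in Section~\ref{sec:reduce}, with the present $K$. The set $H$ and any map $\varphi$ on it can be described in $O(n\epsilon\log(1/\epsilon))=O(\eta n)$ bits. If $H$ is the whole support, then Lemma~\ref{lem:shape} with $M=\emptyset$ finishes the proof. So assume that $|H|=K$, which gives $p\le1/K$.

\emph{The profile.} Among the elements outside $H$ of probability $p_t$, let $F_t$ be a largest subset whose size $n_t$ is a multiple of $g$. Then $\mathbf n$ is a profile. The elements outside $H\cup\bigcup_tF_t$ have total mass at most $\epsilon+g\sum_tp_t\le\epsilon+2g/K\le2\epsilon$. Find an admissible $\boldsymbol\alpha$ with $\cost(\mathbf n,\boldsymbol\alpha)\le V(n)+1$. We will describe a set $M\subseteq\bigcup_tF_t$ with $|M\cap F_t|\ge\alpha_tn_t$ for all $t$.

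\emph{One block.} Cut $[n]$ into consecutive blocks of length $b=\lfloor\log n/\log(L+1)\rfloor$, the last one possibly shorter. Consider a block of length $b'$ that has $b_t$ elements in $F_t$. Put $k_t=\lceil\alpha_tb_t\rceil$ and $k=\sum_tk_t$. A \emph{pattern} is a sequence of disjoint subsets of the block of sizes $b_1,\dots,b_L$. A $k$-subset of the block \emph{fits} a pattern if it meets the $t$th subset in exactly $k_t$ elements for each $t$. Every pattern is fitted by a fraction
\[
 \rho=\prod_t\binom{b_t}{k_t}\Big/\binom{b'}k
\]
of the $k$-subsets. There are at most $(L+1)^b\le n$ patterns and at most $2^b\le n$ subsets. So the greedy algorithm, with ties broken lexicographically, finds in polynomial time a list of at most $(1+\ln n)/\rho$ subsets such that every pattern is fitted by one of them.

The list depends only on $b'$ and the numbers $b_t,k_t$. We record these numbers, and the position in the list of a subset that fits the actual pattern. This subset is the part of $M$ in the block. By~\eqref{eq:ent}, replacing one $k_t$ by $\alpha_tb_t$ changes each entropy term by $O(\log b)$. So the record has length at most
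\[
 \log\frac1\rho+O(L\log b)\le b'h\Bigl(\frac1{b'}\sum_t\alpha_tb_t\Bigr)-\sum_tb_th(\alpha_t)+O(L\log b).
\]
Summing over the blocks and using concavity, the description of $M$ has length at most
\[
 \cost(\mathbf n,\boldsymbol\alpha)+O\Bigl(\frac{nL\log b}b\Bigr)\le V(n)+O(\eta n).
\]

\emph{Exact division.} We have
\[
 \mu(H)+\mu(M)\ge1-2\epsilon-\loss(\mathbf n,\boldsymbol\alpha)\ge\theta+\epsilon\ge\theta+3dp .
\]
Apply Lemma~\ref{lem:shape} with $\alpha=1$. The resulting set $A$ is obtained from $M\cap\bigcup_aJ_a$ by deleting elements of total mass at most $3d/K$. Each of them has probability at least $\epsilon/n$, so there are at most $3d/\epsilon^2=O(\log^2n)$ of them. The index consists of the description of $M$, the deleted elements, the intervals, $H$ and $\varphi$. It has length at most $V(n)+O(\eta n)$, and a question dividing $\mu$ can be computed from it in polynomial time.
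\end{proof}

\section{Open questions}\label{sec:open}

\begin{question}
Is there an explicit optimal set of size $q^{(d)}(n)\cdot2^{\operatorname{polylog}n}$ for every $n$?
\end{question}
\begin{description}
\item[Notes] A random solution of our linear systems selects each available element with probability $\theta$. For general $n$, the game in Section~\ref{sec:B} can call for different densities in different classes. We do not know how to store a message in such a set with only polylogarithmic loss.
\end{description}

\begin{question}
Can the index length in Theorem~\ref{thm:A} be reduced to $n\log C_d+O(\log n)$?
\end{question}
\begin{description}
\item[Notes] By Lemma~\ref{lem:tight}, this would be optimal up to an additive $O(\log n)$ for infinitely many $n$. Our bounds for the seed, the list of intervals and the final corrections each exceed this budget.
\end{description}

\end{document}
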